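\documentclass[letterpaper,english]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ext}{^{\rm ext}}

\begin{document}
\title{A Sharp Treewidth Threshold for the Clustering of Vertex Covers\\
at Finite Chemical Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The solution landscape of the vertex-cover problem is analyzed on
arbitrary networks of small treewidth, which include the Hanoi
networks and all other networks built recursively from blocks with a
bounded number of terminals. Covers are weighted as in the hard-core
lattice gas at a fixed chemical potential $0\leq\mu<\infty$. It is
proved that on $N$ vertices clustering first becomes possible at
treewidth $w_c=2\ln\ln N/\ln(1+e^{\mu})$. If the treewidth is at most
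$(1-\eta)w_c$ for a fixed $\eta>0$, then, whatever the degrees, two
sets of covers at extensive Hamming distance cannot both retain a
positive weight. Moreover, heat-bath Monte Carlo dynamics from any
start reaches equilibrium, up to an arbitrarily small fraction of the
vertices, in $N^{o(1)}$ sweeps. For bounded treewidth the number of
sweeps is independent of $N$, and first-order transitions are
excluded. In contrast, small-world networks of treewidth at most
$(1+o(1))w_c$ are constructed whose clusters reproduce, up to an affine
rescaling, the Hamming distances of any prescribed finite set of two or
more binary vectors. On these networks the same dynamics needs
superpolynomial time. Exactly optimal covers ($\mu=\infty$) are not
treated.
\end{abstract}
\maketitle

\section{Introduction\label{sec:intro}}

We ask which networks can support a complex solution landscape for the
vertex-cover problem. A vertex cover is a set of vertices that touches
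every edge, and finding a smallest one is NP-hard~\cite{Karp}. The
uncovered vertices behave as the particles of a hard-core lattice gas,
whose chemical potential $\mu$ favors small covers~\cite{WH}. On
random graphs of large enough mean degree, simulations of this gas show
the covers breaking up into hierarchically organized
clusters~\cite{Barthel}. Such clustering is a leading explanation for
the failure of search algorithms.

Boettcher and Hartmann~\cite{BH} took this problem to networks that
have a geometry, no disorder, and an exact renormalization group (RG).
On the Hanoi networks HN3 and HN5 they found an extensive ground-state
entropy but no phase transition. Their samples of optimal covers looked
hierarchical for small systems and came to resemble random vectors as
the size grew. Cheng and Boettcher~\cite{CB} later examined jamming
and the possibility of a glass transition on the same family. These
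studies leave open whether a better-designed renormalizable network
could keep its clusters in the thermodynamic limit and, if not, how
much more connected a network has to be.

We answer both questions for every finite $\mu\geq0$. The number of
terminal variables that an exact RG must retain is measured by the
treewidth $w$, and the answer is a sharp threshold at
\begin{equation}
w_c=\frac{2\ln\ln N}{\ln(1+e^{\mu})}.\label{eq:wc}
\end{equation}
On \emph{every} network with $w\leq(1-\eta)w_c$, where $\eta>0$ is
fixed, the covers form a single cluster. Up to a small fraction of the
vertices they are random vectors made of independent pieces, and local
Monte Carlo dynamics samples them to the same accuracy in almost linear
time (Theorem~\ref{thm:below}). No self-similarity and no bound on the
degrees is assumed. At $w\leq(1+o(1))w_c$ there \emph{exist}
small-world networks whose clusters form any prescribed finite
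dendrogram, and on which that dynamics needs superpolynomial time
(Theorem~\ref{thm:above}). In the worst case over networks, the
landscape and the running time therefore change at the same point.

Finitely ramified lattices are commonly expected not to
order~\cite{GMA}, but this rule fails when the degrees are unbounded,
as they are in HN5. The Ising ferromagnet has a finite-temperature
transition on HN5~\cite{BB}, and it has two clusters even on a star,
whose treewidth is 1. Theorem~\ref{thm:below} thus depends on the
repulsive nature of the constraint.

The closest rigorous work on the statics is that of Hlushchanka and
Peters~\cite{HP}. They prove that the hard-core free energy is analytic
on recursive networks with bounded degrees and diverging distances
between terminals. HN5 satisfies neither condition. In our generality
analyticity is false, since regular trees already have an
infinite-order transition (see the account in Ref.~\cite{HP}). For the
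dynamics, Eppstein and Frishberg~\cite{EF} prove mixing in total
variation in time $N^{O(w)}$ at any fixed $\mu$. We measure the error
by the fraction of wrong vertices and, for bounded $w$, obtain linear
time. Optimal relaxation times on arbitrary trees were proved in
Ref.~\cite{EHSV} for a restricted range of $\mu$. Skachkov and
Dorn~\cite{SD} show that single-vertex Metropolis dynamics is an
efficient approximation scheme on minor-free graphs. That guarantee
concerns the value of the solution found, whereas ours concerns its
distribution. A doubly logarithmic borderline first appeared in Dyson's
study of hierarchical and long-range ferromagnets~\cite{Dyson}. Other
borrowed ideas are credited where they are used.

Section~\ref{sec:geometry} describes the networks, and
Sec.~\ref{sec:gas} defines the lattice gas and states the two theorems.
In Sec.~\ref{sec:RG} we renormalize the influence of a boundary
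condition, which yields the static part of Theorem~\ref{thm:below}. Its
dynamic part is proved in Sec.~\ref{sec:MC}, and
Theorem~\ref{thm:above} in Sec.~\ref{sec:above}.
Section~\ref{sec:conclusions} discusses the limits of the results.
Three technical lemmas are proved in the Appendix.

\section{Geometry of the Networks\label{sec:geometry}}

Let $G=(V,E)$ be a graph with $N$ vertices. For $U\subset V$, let
$\partial U$ be the set of vertices outside $U$ with a neighbor in $U$.
A \emph{tree decomposition} assigns a bag of vertices to each node of a
tree, so that every vertex and every edge lies in some bag and the bags
containing any given vertex form a subtree. The \emph{treewidth} is the
least possible size of the largest bag, minus one. Throughout, $G$ has
treewidth at most $w\geq1$, and we put $k=w+1$.

Suppose that each generation of a network is made from a bounded number
of earlier networks and of new vertices, connected only through a
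bounded number of terminals. One bag for each such step shows that the
treewidth is bounded. For example, HN3 consists of the line
$0,\ldots,2^i$ and an edge between the two quarter points of every
dyadic interval of length at least 4. In HN5 the two ends of every
dyadic interval are joined as well. Divide such an interval into
quarters by the points $v_0<\dots<v_4$, and give it the adjacent bags
$\{v_0,v_1,v_2,v_4\}$ and $\{v_1,v_2,v_3,v_4\}$. Attach to these the
first bags of its left and right halves, respectively. This shows that
both networks have treewidth at most 3.

We fix a rooted decomposition of $G$ with bags of size at most $k$.
After inserting extra nodes, we may assume that each node has at most
two children and is the highest node of at most one
vertex~\cite{Kloks}. The \emph{block} $X$ of a node consists of the
vertices whose highest node is that node or a descendant of it. The set
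$\partial X$ lies in the bag of the node, so $|\partial X|\leq k$. We
call $X\ext=V\setminus(X\cup\partial X)$ the \emph{exterior} of $X$. If
$X'\subset X$, then $X\ext\subset (X')\ext$.

\begin{lemma}\label{lem:slices}
Let $X$ be a block, $U\subset X$, and $m\geq1$. There are blocks
$X_0=X$ and $X_1,\ldots,X_r\subset X$, and a partition of $U$ into sets
$U_j\subset X_j$, such that $|U_0|<m$, $m\leq|U_j|\leq3m$ for $j\geq1$,
and $U_i\cap X_j=\emptyset$ for $i<j$.
\end{lemma}

\begin{proof}
As long as at least $m$ vertices of $U$ are unassigned, choose a lowest
node, at or below that of $X$, whose block contains at least $m$ of
them. These vertices form a new part, which has fewer than $2m+1$
elements by minimality. Call the final remainder $U_0$, and number the
other parts in the reverse order of their creation.
\end{proof}

We put $R=\bigcup_{j\geq1}\partial X_j$ and call $B_j=U_j\setminus R$
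the \emph{slices} of $U$. They satisfy
\begin{equation}
r\leq|U|/m,\qquad|R|\leq kr,\qquad B_j\subset X_j,\qquad
X\ext\cup B_0\cup\dots\cup B_{j-1}\subset X_j\ext.\label{eq:slices}
\end{equation}

The networks at the threshold are built from \emph{ribbon trees}, which
have a height $H$ and a range $\ell$. In the complete ternary tree of
height $H$, replace every node by a \emph{segment}, a vertical path of
$2\ell$ sites. Hang each segment from the lowest site of its parent.
This gives a rooted tree with $n=\ell(3^{H+1}-1)$ sites. Two distinct
sites are \emph{linked} if one is an ancestor of the other and their
distance is at most $\ell$. The ribbon tree has two vertices $u^+,u^-$
for each site $u$, and it joins $u^+$ to $v^-$ whenever $u$ and $v$ are
equal or linked. Its degrees are at most $4\ell+1$ and its diameter is
$O(H)$. Taking as bags the vertices of a site and of its $\ell$ nearest
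ancestors shows that its treewidth is at most $2\ell+1$.

\section{Vertex Covers as Packings of a Lattice Gas\label{sec:gas}}

The complement of a vertex cover is a \emph{packing}, a set $x$ of
pairwise non-adjacent particles, which we identify with its indicator
vector. With $\lambda=e^{\mu}$, the grand canonical distribution on
packings and the packing fraction are
\begin{equation}
\pi(x)=\frac{\lambda^{|x|}}{\Xi(G)},\qquad
\nu(\mu)=\frac1N\sum_x\pi(x)\,|x|.
\end{equation}
We assume $0\leq\mu<\infty$ and write
\begin{equation}
p=\frac{\lambda}{1+\lambda},\qquad\beta=\ln(1+\lambda),\qquad
\Delta=k\beta\geq2\ln2.
\end{equation}
The parameter $\Delta$ bounds the free-energy cost of emptying a bag.

Let $|x-x'|$ be the Hamming distance, and let $d(x,x')$ be the fraction
of coordinates in which two vectors differ. For two distributions, the
transport distance $W(P,Q)$ is the minimum of $\E|x-x'|$ over all
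couplings of $x\sim P$ and $x'\sim Q$. Thus $W(P,\pi)\leq\epsilon N$
means that a sample of $P$ becomes an exact equilibrium sample after
changing, on average, at most a fraction $\epsilon$ of the vertices.
The relative entropy is $D(P\|Q)=\sum P\ln(P/Q)$.

In the heat-bath (Glauber) dynamics every vertex is updated at rate 1,
so that time is counted in sweeps. An updated vertex with no occupied
neighbor is made occupied with probability $p$ and empty otherwise. An
updated vertex with an occupied neighbor stays empty. The distribution
at time $t$ is denoted by $P_t$.

\begin{theorem}\label{thm:below}
There is an absolute constant $C$ with the following property. Let $G$
have treewidth at most $w$, let $0\leq\mu<\infty$ and $0<\epsilon<1$,
and put
\begin{equation}
M=\exp\left(C\epsilon^{-4}\Delta^4e^{\Delta/2}\right).\label{eq:M}
\end{equation}
\begin{enumerate}
\item[(a)] Every distribution $P$ on packings satisfies
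\begin{equation}
\frac{W(P,\pi)}{N}\leq\epsilon+\sqrt{\frac{M\,D(P\|\pi)}{N}}.
\label{eq:transport}
\end{equation}
\item[(b)] There is a partition of $V$ into parts of size at most $M$
such that $\pi$ is within transport distance $\epsilon N$ of the
product of its marginals on the parts.
\item[(c)] For every initial packing and every $t\geq M$, we have
$W(P_t,\pi)\leq\epsilon N$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Under the same assumptions:
\begin{enumerate}
\item[(i)] If $d(x,x')\geq4\epsilon$ for all $x\in\mathcal A$ and
$x'\in\mathcal A'$, then
$\min\{\pi(\mathcal A),\pi(\mathcal A')\}\leq e^{-\epsilon^2N/M}$.
\item[(ii)] For independent samples of $\pi$, the distance $d(x,x')$
differs from its median by $8\epsilon$ or more with probability at most
$2e^{-2\epsilon^2N/M}$.
\item[(iii)] If $|\mu'-\mu|\leq\epsilon^2/M$, then
$|\nu(\mu')-\nu(\mu)|\leq2\epsilon$.
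\end{enumerate}
\end{corollary}

\begin{proof}
In (i), one of $\pi(\cdot|\mathcal A)$ and $\pi(\cdot|\mathcal A')$ is
at transport distance at least $2\epsilon N$ from $\pi$. Its relative
entropy is minus the logarithm of the weight of the set, and
Eq.~(\ref{eq:transport}) applies. For (ii), regard $(x,x')$ as one
packing of two disjoint copies of $G$. Apply (i) to either tail and the
event that $d(x,x')$ is at the median or on its other side. This event
has probability at least $1/2$, so the bound in (i) holds for the tail
unless the claim is trivial. For (iii), take for $P$ the equilibrium
distribution at $\mu'$, and use
$D(P\|\pi)+D(\pi\|P)=N(\mu'-\mu)[\nu(\mu')-\nu(\mu)]\leq N|\mu'-\mu|$.
\end{proof}

For fixed $\mu,\epsilon,\eta$ and $w\leq(1-\eta)w_c$, we have
$e^{\Delta/2}=O((\ln N)^{1-\eta})$ and hence $M=N^{o(1)}$. Then (i)
says that there is only one cluster, and (ii) says that the matrix of
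distances between samples loses all contrast. For bounded $w$ the
number $M$ does not depend on $N$, so (iii) rules out a jump of the
limiting packing fraction.

Theorem~\ref{thm:below} also allows $\mu$ to grow with $N$. On HN3 and
HN5 it gives $M=N^{o(1)}$ for $\mu\leq(\frac12-\eta)\ln\ln N$. Since
the entropy is at most $N\ln2$, the fraction $\nu(\mu)$ is within
$(\ln2)/\mu$ of the maximal one. This range therefore includes
asymptotically optimal covers.

\begin{theorem}\label{thm:above}
Fix $0\leq\mu<\infty$ and a set $Y\subset\{-1,+1\}^L$ with at least two
elements. There is a sequence of connected networks with $N\to\infty$,
treewidth at most $(1+o(1))w_c$, degrees $O(\ln\ln N)$ and diameter
$O(\ln N)$, whose packings carry labels $y(x)\in\{-1,+1\}^L$ with the
following properties.
\begin{enumerate}
\item[(a)] Under $\pi$, the distribution of $y(x)$ tends to the uniform
one on $Y$. Outside a set of vanishing weight, any two packings with
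different labels have $d(x,x')\geq p/(3L)$.
\item[(b)] For independent samples of $\pi$,
\begin{equation}
\E\left|d(x,x')-p(1-p)-p^2\,d\big(y(x),y(x')\big)\right|\to0.
\label{eq:affine}
\end{equation}
\item[(c)] With probability tending to 1, the dynamics started from
$\pi$ keeps its label up to time $t_*=N^{(\ln\ln N)/5}$. There is a
constant $c_0>0$ such that, for large $N$ and each $t\leq t_*$, some
initial packing has $W(P_t,\pi)\geq c_0N$.
\end{enumerate}
\end{theorem}

For instance, $Y$ may encode the optimal covers of a given graph. It
may also encode a dendrogram: give each edge of a rooted tree a
coordinate, and represent each leaf by its path to the root. If the
leaves have equal depth, the limiting distances in
Eq.~(\ref{eq:affine}) are ultrametric.

\section{RG for the Influence of a Boundary Condition\label{sec:RG}}

A general network has no closed set of recursions for its couplings. We
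renormalize instead an upper bound on the number of vertices in a block
that can be changed from its exterior. For a packing $a$ of a set $A$,
we write $\pi_B^a$ for the distribution on $B$, conditioned on the
configuration on $A$ being $a$.

\subsection{Correlations Across a Separator}

\begin{lemma}\label{lem:cross}
Let $X$ be a block, $B\subset X$ and $A\subset X\ext$. For any packings
$a,a'$ of $A$, the distributions $P=\pi_B^a$ and $Q=\pi_B^{a'}$ satisfy
\begin{equation}
e^{-\Delta}Q\leq P\leq e^{\Delta}Q,\qquad
\sum_b\min\{P(b),Q(b)\}\geq e^{-\Delta/2}.\label{eq:overlap}
\end{equation}
\end{lemma}

\begin{proof}
We first show that, for all packings $b,b'$ of $B$,
\begin{equation}
\pi(a,b)\,\pi(a',b')\leq e^{\Delta}\,\pi(a,b')\,\pi(a',b).
\label{eq:cross}
\end{equation}
It suffices to take $A=X\ext$ and $B=X$, since the general case follows
by summing over extensions of the four configurations. Let
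$\langle\cdot\rangle$ be the average over a random set
$s\subset\partial X$ that contains each vertex independently with
probability $p$. Let $f_a(s)$ be the indicator that $a\cup s$ is a
packing, and define $f_{a'},f_b,f_{b'}$ likewise. Then $\pi(a,b)$ is a
constant times $\lambda^{|a|+|b|}\langle f_af_b\rangle$. The four
indicators are decreasing in $s$. By Harris' inequality~\cite{Harris},
decreasing functions of independent variables are positively
correlated, so
\[
\langle f_af_b\rangle\langle f_{a'}f_{b'}\rangle
\leq\langle f_af_bf_{a'}f_{b'}\rangle\leq\langle f_af_{b'}\rangle.
\]
The term $s=\emptyset$ alone gives
$\langle f_{a'}f_b\rangle\geq e^{-\Delta}$, and Eq.~(\ref{eq:cross})
follows.

Hence $P(b)Q(b')\leq e^{\Delta}P(b')Q(b)$. Summing over $b'$ or over
$b$ gives the first claim. For the second, let $u=P(P\leq Q)$ and
$v=Q(P>Q)$, so that the overlap is $u+v$. Summing over $b\in\{P>Q\}$
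and $b'\in\{P\leq Q\}$ gives
\[
1-(u+v)\leq(1-u)(1-v)\leq e^{\Delta}uv\leq\tfrac14e^{\Delta}(u+v)^2.
\]
If $u+v<e^{-\Delta/2}\leq\frac12$, the left side would exceed $\frac12$
and the right side would be less than $\frac14$.
\end{proof}

The passage from a cross ratio to its square root is familiar from
Birkhoff's contraction theorem~\cite{Birkhoff}. It is the origin of the
factor 2 in Eq.~(\ref{eq:wc}).

\subsection{Analysis of the RG Step}

On a chain, one would apply Lemma~\ref{lem:cross} at many disjoint
separators in succession. Here a hub may belong to all the separators,
so that two configurations can agree on an entire layer and still feel
different boundary conditions behind it. However, the first bound in
Eq.~(\ref{eq:overlap}) limits the total information that can enter a
block. Among many slices there must be a quiet one, which receives
little information beyond that in the earlier slices. We need this to
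hold on the rare event that two copies agree on the earlier slices.
This is the content of the next lemma, which is proved in Appendix~A.

\begin{lemma}\label{lem:quiet}
Let $P,Q$ be distributions of finite-valued variables
$(z_0,\ldots,z_J)$ with $e^{-\Delta}Q\leq P\leq e^{\Delta}Q$, where
$\Delta\geq1$ and $J\geq16\Delta^2/\epsilon^2$. For a history
$z=(z_0,\ldots,z_{j-1})$, let $\tau_j(z)$ be the total variation
distance between the two conditional distributions of $z_j$. Then there
is a $j\in\{1,\ldots,J\}$ with
\begin{equation}
\sum_z\min\{P(z),Q(z)\}\,\tau_j(z)\leq
\frac{\epsilon}{2}\sum_z\min\{P(z),Q(z)\}.\label{eq:quiet}
\end{equation}
\end{lemma}

Call a pair $(\gamma,\xi)$ of non-negative numbers \emph{valid} if
\begin{equation}
W\left(\pi_U^a,\pi_U^{a'}\right)\leq\gamma|U|+\xi\label{eq:valid}
\end{equation}
for all blocks $X$, all $U\subset X$ and $A\subset X\ext$, and all
packings $a,a'$ of $A$. The pair $(1,0)$ is valid and serves as the
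initial condition.

\begin{lemma}\label{lem:step}
Let $0<\epsilon<1$, $J=\lceil16\Delta^2/\epsilon^2\rceil$ and
$\kappa=\epsilon e^{-\Delta/2}/(8J)$. If $(\gamma,\xi)$ is valid and
$\gamma\geq\epsilon$, then so is
\begin{equation}
\gamma'=\gamma-\kappa,\qquad\xi'=5J(\xi+k).\label{eq:RG}
\end{equation}
\end{lemma}

\begin{proof}
Let $P=\pi_U^a$ and $Q=\pi_U^{a'}$. If $|U|<4J$, then
$W(P,Q)\leq|U|\leq\xi'$. Otherwise, slice $U$ with $m=|U|/(4J)$. The
size bounds in Lemma~\ref{lem:slices} give $J\leq r\leq4J$. Let $P_j^z$
and $Q_j^z$ be the conditional distributions on $B_j$, given the
configuration $z$ on the earlier slices. By Eq.~(\ref{eq:slices}),
everything conditioned on lies in $X_j\ext$. Validity thus gives
\begin{equation}
W\left(P_j^z,Q_j^{z'}\right)\leq\gamma|B_j|+\xi\qquad
\text{for all }j,z,z'.\label{eq:oneslice}
\end{equation}
By Lemma~\ref{lem:cross}, we may apply Lemma~\ref{lem:quiet} to the
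configurations on $B_0,\ldots,B_J$. Let $j$ be the resulting index. We
couple $P$ and $Q$ in three stages.

First consider $B_0\cup\dots\cup B_{j-1}$. Coupling one slice after
another shows that the two marginals on this set have transport
distance at most $\sum_{i<j}(\gamma|B_i|+\xi)$. By
Kantorovich--Rubinstein duality, a transport distance depends only on
the difference of the two measures. There is therefore an optimal
coupling that leaves their common mass in place, and we use that one.
Under it, both copies equal $z$ with probability $\min\{P(z),Q(z)\}$.

Next consider $B_j$. If both histories equal $z$, use a maximal
coupling, which costs at most $\tau_j(z)|B_j|$. Otherwise use
Eq.~(\ref{eq:oneslice}). By Eqs.~(\ref{eq:quiet})
and~(\ref{eq:overlap}), the mean cost is at most
\[
\gamma|B_j|+\xi-|B_j|\sum_z\min\{P(z),Q(z)\}\,[\gamma-\tau_j(z)]
\leq\gamma|B_j|+\xi-\frac{\epsilon}{2}e^{-\Delta/2}|B_j|.
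\]

Finally, couple the later slices by Eq.~(\ref{eq:oneslice}), and the
vertices of $U\cap R$ in any way. Since $|B_j|\geq m-|R|$ and
$\frac{\epsilon}{2}e^{-\Delta/2}\leq\frac14$, the total cost is at most
\[
\gamma|U|-\frac{\epsilon}{2}e^{-\Delta/2}m+(r+1)\xi+\frac54|R|
\leq(\gamma-\kappa)|U|+5J\xi+5Jk.\qedhere
\]
\end{proof}

After at most $\lceil1/\kappa\rceil$ iterations of Eq.~(\ref{eq:RG}),
$\gamma$ has dropped below $\epsilon$. Each iteration multiplies
$\xi+2k$ by at most $5J$. Since $k\leq2\Delta$ and
$\ln(5J)=O(\Delta/\epsilon)$, we conclude that
\begin{equation}
(\epsilon,\xi)\text{ is valid for some }\xi\leq e^{O(\Lambda)},
\qquad\Lambda=\epsilon^{-4}\Delta^3e^{\Delta/2}.\label{eq:flow}
\end{equation}
Here and in Sec.~\ref{sec:MC}, all implied constants are absolute.

\subsection{Transport Distance and Entropy\label{sub:transport}}

Equation~(\ref{eq:flow}) is an analog of Ornstein's very weak Bernoulli
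property. We pass from it to Theorem~\ref{thm:below}(a) and (b) by the
sequential coupling of Ornstein and Marton~\cite{Ornstein,Marton}.

Take a valid pair $(\epsilon/2,\xi)$ with
$k\leq\xi\leq e^{O(\Lambda)}$, and slice $U=X=V$ with
$m=4\xi/\epsilon$. Couple $P$ and $\pi$ one slice at a time. Given the
histories $z$ and $z'$, the triangle inequality and Pinsker's
inequality yield
\begin{equation}
W\left(P_j^z,\pi_j^{z'}\right)\leq
|B_j|\sqrt{\tfrac12D\left(P_j^z\|\pi_j^z\right)}
+W\left(\pi_j^z,\pi_j^{z'}\right).\label{eq:pinsker}
\end{equation}
The last term vanishes for $j=0$ and is at most $\epsilon|B_j|/2+\xi$
otherwise. These terms, together with the vertices of $R$, cost at most
$\epsilon N/2+r(\xi+k)\leq\epsilon N$. By the chain rule, the means of
the entropies in Eq.~(\ref{eq:pinsker}) add up to at most $D(P\|\pi)$.
Also $\sum_j|B_j|^2\leq3mN$. The Cauchy--Schwarz inequality now gives
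Eq.~(\ref{eq:transport}), even with $M$ replaced by
\begin{equation}
M_0=3m=e^{O(\Lambda)}.\label{eq:M0}
\end{equation}

For (b), take as parts the slices and the single vertices of $R$. The
marginal of $\pi$ on $B_j$ is an average of the distributions
$\pi_j^z$. By convexity, its transport distance from $\pi_j^{z'}$ obeys
the same bound as the last term of Eq.~(\ref{eq:pinsker}). Coupling
slice by slice again costs at most $\epsilon N$. \qed

\section{Monte Carlo Dynamics\label{sec:MC}}

By Eq.~(\ref{eq:transport}), Theorem~\ref{thm:below}(c) follows once
$D(P_t\|\pi)/N$ is small. We use the decay of the free energy, as in
Holley's argument for lattice spins~\cite{Holley}. On a lattice one can
ignore a sparse set of separating vertices. Here one cannot, because a
single occupied hub may block a finite fraction of the network. We
therefore show separately that the pieces between the separators relax
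and that the separators stop blocking them.

\subsection{Relaxation Between the Separators}

The dynamics is reversible with respect to $\pi$, with Dirichlet form
\begin{equation}
\mathcal E(\varphi)=\frac{1}{1+\lambda}\sum_x\pi(x)
\sum_{v\in x}\left[\varphi(x)-\varphi(x\setminus v)\right]^2.
\label{eq:dirichlet}
\end{equation}
We write ${\rm Ent}_\pi f=\E_\pi[f\ln(f/\E_\pi f)]$. The next two
lemmas rest on standard arguments, which are given in Appendices~B
and~C.

\begin{lemma}\label{lem:division}
For every $m\geq1$ there is a set $R$ of at most $2kN/m$ vertices such
that each connected component $K$ of $G-R$ has $|K|\leq3m$ and
$|\partial K|\leq2k$.
\end{lemma}

\begin{lemma}\label{lem:lsi}
There is a number $T\geq1$ with $\ln T=O(\Delta\ln(3m))$ such that
${\rm Ent}_\pi(\varphi^2)\leq T\mathcal E(\varphi)$ for all $\varphi$,
on every graph of treewidth at most $w$ whose components have at most
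$3m$ vertices.
\end{lemma}

Fix $m$ and the set $R$ of Lemma~\ref{lem:division}, and write
$s=x\cap R$. Let $P_t^s$ and $\pi^s$ be the conditional distributions
outside $R$, and put
\[
D(t)=D(P_t\|\pi),\qquad
D_{\rm in}(t)=\sum_sP_t(s)\,D(P_t^s\|\pi^s).
\]
The distribution $\pi^s$ is the lattice gas on the graph
$G-R-\partial s$. Applying Lemma~\ref{lem:lsi} to it for each $s$ gives
$D_{\rm in}(t)\leq T\mathcal E(\sqrt{f_t})$, where $f_t=P_t/\pi$. The
inequality $(a-b)\ln(a/b)\geq(\sqrt a-\sqrt b)^2$ gives
$-dD/dt\geq\mathcal E(\sqrt{f_t})$. Every packing has
$\pi(x)\geq e^{-\beta N}$, so $D(0)\leq\beta N$. Hence $D$ is
non-increasing and
\begin{equation}
\int_0^\infty D_{\rm in}(t)\,dt\leq T\beta N.\label{eq:Din}
\end{equation}

\subsection{Release of the Separators}

Define the free energy blocked by $s$ as
\[
c(s)=\sum_Kc_K(s),\qquad
c_K(s)=\ln\Xi(K)-\ln\Xi(K\setminus\partial s).
\]
Each $c_K$ is increasing in $s$, depends only on $s\cap\partial K$, and
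vanishes when that set is empty. Also $0\leq c(s)\leq\beta N$. Since
$\pi(s)$ is proportional to $\lambda^{|s|}e^{-c(s)}$, we have
$\pi(s)\geq e^{-c(s)-\beta|R|}$. With $\E_t$ denoting the mean under
$P_t$, the chain rule gives
\begin{equation}
D(t)\leq D_{\rm in}(t)+\E_t\,c+\beta|R|.\label{eq:split}
\end{equation}

We first bound the growth of $c$ due to insertions. Let
$v\in R\setminus s$ be such that $s\cup v$ is a packing, and put
$\delta_v(s)=c(s\cup v)-c(s)$. A particle can be inserted at $v$ only
on the event $F_v$ that all its neighbors outside $R$ are empty. The
definition of $c$ gives $\pi^s(F_v)=e^{-\delta_v(s)}$. Let $D_v(s)$ be
the relative entropy between the marginals of $P_t^s$ and $\pi^s$ on
the components adjacent to $v$. Coarse-graining to the indicator of
$F_v$ yields
\[
P_t^s(F_v)\,\delta_v(s)\leq D_v(s)+\ln2.
\]
Next, order the components and expand $D(P_t^s\|\pi^s)$ by the chain
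rule, with one non-negative term for each. As $\pi^s$ is a product over
the components, convexity bounds $D_v(s)$ by the sum of the terms of
the components adjacent to $v$. Each term is used for at most $2k$
vertices $v$. (This is the relative-entropy form of Shearer's
inequality~\cite{GLSS}.) Therefore
\begin{equation}
\sum_sP_t(s)\sum_vP_t^s(F_v)\,\delta_v(s)\leq2kD_{\rm in}(t)+|R|.
\label{eq:insert}
\end{equation}

Removing a particle need not lower $c$, because several hubs may block
the same vertices. To register progress nevertheless, we weight $c_K$
by the number of occupied neighbors of $K$. Put
$q=(2k+1)(1+\lambda)$, $u_j=q^{2k+1-j}$, $g(j)=u_1+\dots+u_j$ with
$g(0)=0$, and $g_*=g(2k)=e^{O(\Delta^2)}$. Define
\begin{equation}
\Phi(s)=\sum_Kg(|s\cap\partial K|)\,c_K(s),\qquad
0\leq\Phi\leq g_*\beta N.
\end{equation}
Consider the term of one component $K$, with $j=|s\cap\partial K|$. A
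removal from $\partial K$ lowers it by at least $u_jc_K(s)$. If
$c_K(s)>0$, then $j\geq1$, and such removals occur at a total rate of
at least $1/(1+\lambda)$. An insertion at $v\in\partial K$ raises the
term by at most
\[
u_{j+1}c_K(s)+g_*\left[c_K(s\cup v)-c_K(s)\right].
\]
There are at most $2k$ possible insertions, each of rate at most 1. The
weights were chosen so that $u_j/(1+\lambda)-2ku_{j+1}=u_{j+1}\geq1$
for $1\leq j\leq2k$. Summing over $K$ and using
Eq.~(\ref{eq:insert}), we obtain
\begin{equation}
\frac{d}{dt}\E_t\Phi\leq-\E_t\,c+g_*\left[2kD_{\rm in}(t)+|R|\right].
\label{eq:drift}
\end{equation}

Now integrate Eqs.~(\ref{eq:split}) and~(\ref{eq:drift}) from 0 to $t$.
With Eq.~(\ref{eq:Din}) and the monotonicity of $D$, this gives
\[
tD(t)\leq T\beta N+g_*\beta N(1+2kT)+t|R|(g_*+\beta),
\]
and hence
\begin{equation}
\frac{D(t)}{N}\leq g_*\left(\frac{3\Delta T}{t}+\frac{4k}{m}\right).
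\end{equation}
Let $M_0$ be the constant of Eq.~(\ref{eq:M0}) for accuracy
$\epsilon/2$, and choose $m=32kg_*M_0/\epsilon^2=e^{O(\Lambda)}$. Then
$D(t)/N\leq\epsilon^2/(4M_0)$, and so $W(P_t,\pi)\leq\epsilon N$, for
all
\[
t\geq24\Delta Tg_*M_0/\epsilon^2=e^{O(\Delta\Lambda)}.
\]
This is the scale in Eq.~(\ref{eq:M}), and the proof of
Theorem~\ref{thm:below} is complete. \qed

\section{Solution Landscapes at the Threshold\label{sec:above}}

We now prove Theorem~\ref{thm:above}. In this section $H\to\infty$,
implied constants may depend on $\mu$ and $Y$, and
\begin{equation}
\ell=\left\lceil\frac{\ln H+2\ln\ln H}{\beta}\right\rceil,\qquad
\delta=32\,\ell\,e^{-\beta\ell}=O\left(\frac{1}{H\ln H}\right),\qquad
\zeta=\delta^{1/4}.\label{eq:params}
\end{equation}
We first show that one ribbon tree stores one bit, and then connect $L$
of them.

\subsection{Domain Walls on a Ribbon Tree}

A packing of the ribbon tree consists of a set $\omega$ of occupied
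sites and a sign for each of them, with equal signs on linked sites.
This is a lattice Widom--Rowlinson model, in its usual representation
as a hard-core gas~\cite{BHW}. Call the connected components of
$\omega$ under links \emph{domains}. The probability of $\omega$ is
proportional to $\lambda^{|\omega|}2^{\#(\omega)}$, where $\#(\omega)$
is the number of domains.

A \emph{window} is a vertical path of $\ell$ sites. Since branching
sites are $2\ell$ apart, the outside sites linked to a window are
covered by at most four vertical paths of at most $\ell$ sites each,
one above it and three descending from it. Each of these paths meets at
most one domain. Filling an empty window in any way thus lowers
$\#(\omega)$ by at most 3. Given $\omega$ elsewhere, the window is
therefore empty with probability at most $8e^{-\beta\ell}$.

For a segment $S$, let $\bar S$ be the path formed by $S$ and its
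parent, with $\bar S=S$ at the root. Call $S$ \emph{broken} if $\bar S$
contains an empty window. Given $\omega$ outside $\bar S$, this has
probability at most $\delta$. The paths of two segments intersect only
if the segments are siblings, or parent and child. Color the segments
with four colors so that each parent and its three children are all
different. Paths of one color are then disjoint. For any set
$\mathcal F$ of segments, we may keep its most frequent color and
obtain
\begin{equation}
\Pr(\text{all segments of }\mathcal F\text{ are broken})
\leq\zeta^{|\mathcal F|}.\label{eq:peierls}
\end{equation}
Let $\sigma(S)$ be the sign of the highest particle in $S$, or $+1$ if
there is none. If $S$ is not broken, then every segment of $\bar S$
contains a particle, and consecutive occupied sites of $\bar S$ are
linked. All particles in $\bar S$ then have sign $\sigma(S)$.

\subsection{Stability of the Label}

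Following Berger, Kenyon, Mossel, and Peres~\cite{BKMP}, we read the
stored bit by recursive majority. Set $y(S)=\sigma(S)$ at the leaves.
For any other segment, let $y(S)$ be the majority of the values at its
three children. The label $y(x)$ is the value at the root.

Say that a segment \emph{fails} if $y(S)$ differs from the sign
$\sigma$ of its parent. A failing segment is either broken or has two
failing children. Accordingly, define a \emph{witness} for $S$ to be
$\{S\}$, or the union of witnesses for two distinct children of $S$. A
failing segment has a witness that consists of broken segments. The sum
of $\zeta^{|\mathcal F|}$ over all witnesses $\mathcal F$ for $S$ is at
most $2\zeta$. This follows by induction from the leaves, because
$\zeta+3(2\zeta)^2\leq2\zeta$ once $\zeta\leq1/12$. In particular,
\begin{equation}
\Pr\big(y(x)\neq\sigma(\text{root})\big)\leq12\zeta^2.\label{eq:root}
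\end{equation}

A leaf is \emph{pivotal} if reversing its sign would change the label.
This requires that, at each of its $H$ ancestors, the two children off
the path to the leaf have opposite values. One of those two children
then fails. The corresponding witnesses lie in disjoint subtrees, so
Eq.~(\ref{eq:peierls}) gives
\begin{equation}
\Pr(\text{a given leaf is pivotal})\leq(4\zeta)^H.\label{eq:pivotal}
\end{equation}

\subsection{Hamming Distances}

Let $u$ be a site of the segment $S$. Suppose that neither $S$ nor any
of its children is broken in the configuration $\omega\setminus u$.
Then $u$ is linked to at least one occupied site, and all such sites
lie in one domain. Occupying $u$ does not change the number of domains,
so its conditional probability is exactly $p$. In every case, $u$ is
empty with conditional probability at least $1/(1+2\lambda)$. The
supposition thus fails with probability at most $4(1+2\lambda)\delta$.
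It follows that $|\E(\omega_u-p)(\omega_v-p)|=O(\delta)$ for $u\neq v$,
and that
\begin{equation}
\E\Big[\frac1n\sum_ua_u(\omega_u-p)\Big]^2\leq\frac1n+O(\delta)
\qquad\text{whenever }|a_u|\leq1.\label{eq:lln}
\end{equation}
Take $a_u=1$, and then $a_u=\omega'_u$ for an independent sample. This
shows that $|\omega|/n$ is close to $p$ and that $|\omega\cap\omega'|/n$
is close to $p^2$, with mean errors $O(H^{-1/2})$.

A particle has the sign of the root unless its own segment or an
ancestor is broken, which has probability at most $(H+1)\delta$. By
Eq.~(\ref{eq:root}), the mean number of particles whose sign differs
from $y(x)$ is then $O(n/\ln H)$. Let $I(x)$ be the number of plus
particles minus the number of minus particles, divided by $n$. We
conclude that
\begin{equation}
\E|I(x)-p\,y(x)|=O\Big(\frac{1}{\ln H}\Big),\qquad
\E\left|\frac{|x-x'|}{2n}-p(1-p)-p^2\,\mathbf 1_{y(x)\neq y(x')}\right|
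=O\Big(\frac{1}{\ln H}\Big).\label{eq:onetree}
\end{equation}

\subsection{Prescribing the Clusters}

Take $L$ ribbon trees, and let $y(x)=(y_1,\ldots,y_L)$ list their
labels. For each $y\in Y$, add $h=\lfloor\sqrt{\ln\ln H}\rfloor$
\emph{selector} vertices. For every $i$, join each of them to all
vertices of sign $-y_i$ in the root segment of the $i$-th tree. The
resulting network is connected and has $N=2Ln+h|Y|$ vertices, so
$\ln N\sim H\ln3$. Adding all selectors to every bag shows that its
treewidth is at most
\[
2\ell+1+h|Y|=(1+o(1))\,w_c.
\]
Its degrees are $O(\ell)=O(\ln\ln N)$ and its diameter is
$O(H)=O(\ln N)$.

Summing over the selectors multiplies the distribution of $L$
independent trees by a weight $\psi$. This weight has a factor
$e^{\beta h}$ for each $y\in Y$ whose selectors have no occupied
neighbor. Thus $1\leq\psi\leq\Gamma$, where $\Gamma=e^{\beta h|Y|}$
satisfies $\Gamma^2=o(\ln H)$. The probabilities and mean errors
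bounded above grow by at most a factor $\Gamma$, or $\Gamma^2$ for two
samples. In particular, both errors in Eq.~(\ref{eq:onetree}) still
tend to zero. Averaging the second over the $L$ trees proves (b).

For independent trees, except with probability $O(\zeta^2)$, no root
segment is broken and each label equals the sign of its root. By sign
symmetry, $y(x)$ is then uniform on $\{-1,+1\}^L$ up to an error
$O(\zeta^2)$. On this event $\psi=e^{\beta h}$ if $y(x)\in Y$, and
$\psi=1$ otherwise. Since $h\to\infty$ and $\Gamma\zeta^2\to0$, the
label under $\pi$ becomes uniform on $Y$. Let $I_i$ be the quantity $I$
for the $i$-th tree, and discard the packings with $|I_i-py_i|>p/2$ for
some $i$. They have vanishing weight. Two remaining packings with
different labels differ in at least $pn$ vertices, which proves (a).

An update changes the sign of at most one leaf, and it can change the
label only if that leaf is pivotal. By Eq.~(\ref{eq:pivotal}), the mean
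number of label changes of the stationary dynamics up to time $t_*$ is
at most
\[
t_*N\,\Gamma\,(4\zeta)^H\leq
t_*\,N^{-\left[\frac{1}{4\ln3}-o(1)\right]\ln\ln N}\to0,
\]
because $4\ln3<5$. Together with Eq.~(\ref{eq:onetree}), this gives
$\E|I_i(x(t))-p\,y_i(x(0))|\to0$, uniformly in $t\leq t_*$. Choose a
coordinate $i$ that is not constant on $Y$. For each $t\leq t_*$, some
initial packing has $|\E_tI_i|=p-o(1)$. On the other hand, $\E_\pi I_i$
tends to $p$ times the average of $y_i$ over $Y$, and that average lies
strictly between $-1$ and $1$. Changing one vertex changes $I_i$ by at
most $1/n$, so $W(P_t,\pi)\geq c_0N$. This proves (c). \qed

\section{Conclusions\label{sec:conclusions}}

We have located, to leading order, the smallest treewidth at which
vertex covers at a fixed finite $\mu\geq0$ can form several clusters.
Below it, heat-bath dynamics equilibrates all but a small fraction of
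the vertices in almost linear time. Just above it, any finite hierarchy
of clusters occurs, and the dynamics can need superpolynomial time. A
search for clustering at finite $\mu\geq0$ among networks whose RG has
a bounded number of terminals therefore cannot succeed, whatever the
degree distribution. On the other hand, the networks of
Theorem~\ref{thm:above} are solved exactly by dynamic programming in
$2^{O(w)}N=N(\ln N)^{O(1)}$ steps. Their landscape obstructs local
dynamics without making the optimization problem hard.

The restriction to finite $\mu$ cannot simply be dropped, since a ring
of even length has exactly two optimal covers, at distance $d=1$. For
HN3 and HN5 our result applies to asymptotically optimal covers, but
not to the exactly optimal ones sampled in Ref.~\cite{BH}. The
dependence of $M$ on $\epsilon$ is probably far from optimal. Finally,
ribbon trees are not planar and their degrees grow slowly with $N$. It
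remains open how the threshold changes for planar networks or for
networks of bounded degree.

\section*{Appendix}

\subsection*{A. Finding a Quiet Slice}

To prove Lemma~\ref{lem:quiet}, we smooth the overlap into a quantity
that decreases whenever the two conditional distributions differ. Put
$\alpha=1/(2\Delta)\leq\frac12$. For a history $z$ of positive
probability, define
\[
\phi(z)=\min\left\{P(z)^{1-\alpha}Q(z)^{\alpha},\,
P(z)^{\alpha}Q(z)^{1-\alpha}\right\}.
\]
Since $e^{\alpha\Delta}<2$, we have
\begin{equation}
\min\{P(z),Q(z)\}\leq\phi(z)\leq2\min\{P(z),Q(z)\}.\label{eq:phi}
\end{equation}
For $1\leq j\leq J+1$, let $\Psi_j$ be the sum of $\phi(z)$ over the
histories $z=(z_0,\ldots,z_{j-1})$. Then $\Psi_j\geq e^{-\Delta}$, and
$\Psi_j\leq1$ by H\"older's inequality.

Let $(a_i)$ and $(b_i)$ be probability vectors at total variation
distance $\tau$. The Cauchy--Schwarz inequality, applied to their
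minimum and maximum, gives $(\sum_i\sqrt{a_ib_i})^2\leq1-\tau^2$. By
Jensen's inequality,
\[
\sum_ia_i^{1-\alpha}b_i^{\alpha}\leq
\Big(\sum_i\sqrt{a_ib_i}\Big)^{2\alpha}\leq(1-\tau^2)^{\alpha}
\leq1-\alpha\tau^2.
\]
On the one-step extensions of $z$, bound $\phi$ by whichever of its two
expressions attains the minimum at $z$. The sum over these extensions
is then at most $\phi(z)[1-\alpha\tau_j(z)^2]$. Consequently,
\[
\Psi_{j+1}\leq(1-\alpha\theta_j)\Psi_j,\qquad
\theta_j=\frac{1}{\Psi_j}\sum_z\phi(z)\tau_j(z)^2.
\]
Multiplying over $j=1,\ldots,J$ gives
$\sum_j\theta_j\leq\Delta/\alpha=2\Delta^2$. Hence some $j$ has
$\theta_j\leq\epsilon^2/8$. For this $j$, Eq.~(\ref{eq:phi}) yields
\[
\sum_z\min\{P(z),Q(z)\}\,\tau_j(z)^2\leq
\frac{\epsilon^2}{4}\sum_z\min\{P(z),Q(z)\},
\]
and Eq.~(\ref{eq:quiet}) follows from the Cauchy--Schwarz inequality.
\qed

\subsection*{B. Dividing the Network}

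For Lemma~\ref{lem:division} we use closure under lowest common
ancestors, as in Ref.~\cite{FLMS}. Apply Lemma~\ref{lem:slices} to
$U=X=V$. Mark the nodes of $X_1,\ldots,X_r$ and the lowest common
ancestors of all pairs of them. The marked set is closed under taking
lowest common ancestors and has at most $2r\leq2N/m$ nodes. Let $R$ be
the union of the marked bags. It contains $\partial X_j$ for every $j$.
An edge between $U_i$ and $U_j$ with $i<j$ has an end in
$\partial X_j$. Each component $K$ of $G-R$ therefore lies in a single
$U_j$ and has at most $3m$ vertices.

The nodes whose bags meet $K$ are unmarked and form a connected set, so
they lie in one component of the unmarked forest. That component is
adjacent to at most one marked node above it. It is also adjacent to at
most one below it, since it would contain the lowest common ancestor of
any two. A vertex of $\partial K$ occurs in a bag of this component and
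in a marked bag. It must then occur in one of the two adjacent marked
bags, so $|\partial K|\leq2k$. \qed

\subsection*{C. Relaxation of Small Components}

Lemma~\ref{lem:lsi} is a version of the polynomial bound of
Ref.~\cite{EF}. We give a direct proof to make the dependence on $\mu$
explicit. Let $T_0(G)$ be the least number $T_0\geq1$ such that
${\rm Var}_\pi\varphi\leq T_0\,\mathcal E(\varphi)$ for all $\varphi$.
We claim that, for every vertex $v$,
\begin{equation}
T_0(G)\leq2(1+\lambda)\,T_0(G-v).\label{eq:delete}
\end{equation}
Let $\pi'$ and $\mathcal E'$ refer to $G-v$, let
$\rho=\Xi(G-v)/\Xi(G)$, and let $\mathcal E_v$ collect the terms of
Eq.~(\ref{eq:dirichlet}) that belong to $v$. Under $\pi$, the
distribution of $x\setminus v$ is at most $(1+\lambda)\rho\,\pi'$.
Therefore
\begin{align*}
{\rm Var}_\pi\varphi&\leq2\,\E_\pi[\varphi(x)-\varphi(x\setminus v)]^2
+2\,\E_\pi[\varphi(x\setminus v)-\E_{\pi'}\varphi]^2\\
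&\leq2(1+\lambda)\left[\mathcal E_v(\varphi)
+T_0(G-v)\,\rho\,\mathcal E'(\varphi)\right].
\end{align*}
Since $\rho\,\mathcal E'\leq\mathcal E-\mathcal E_v$, this proves
Eq.~(\ref{eq:delete}).

For a disjoint union, $T_0$ is the maximum over the components. A graph
of treewidth at most $w$ has a set of at most $k$ vertices whose
removal leaves components of at most half its size~\cite{Kloks}. As
$2(1+\lambda)\leq e^{2\beta}$, induction gives
$T_0\leq\exp\{2\Delta[1+\log_2(3m)]\}$ for a component with at most
$3m$ vertices.

Finally we use two facts from Ref.~\cite{DSC}. First, a distribution
with smallest atom $\pi_{\min}$ satisfies
${\rm Ent}_\pi(\varphi^2)\leq[2+\ln(1/\pi_{\min})]\,{\rm Var}_\pi\varphi$.
On one component, $\pi_{\min}\geq e^{-3m\beta}$. Second, an inequality
${\rm Ent}(\varphi^2)\leq T\mathcal E(\varphi)$ that holds for each
factor of a product holds for the product, with the sum of the
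Dirichlet forms. Hence we may take
\[
T=(2+3m\beta)\exp\{2\Delta[1+\log_2(3m)]\},
\]
which proves Lemma~\ref{lem:lsi}. \qed

\end{document}
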